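# Maillard Sampling Beyond the Gaussian Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maillard sampling (MS) is a randomized bandit algorithm with explicit sampling probabilities. Bian and Jun (2022) proved that, for $\sigma^2$-sub-Gaussian rewards, an arm with gap $\Delta_a$ asymptotically costs MS at most $(2\sigma^2/\Delta_a)\ln T$. We show that this constant is suboptimal for the sub-Gaussian class, for every reward law other than $\mathcal N(\mu,\sigma^2)$ and all gaps outside a discrete set, and that the loss can be an arbitrarily large factor. We propose an anytime algorithm, MS$^\star$, that attains the exact Burnetas–Katehakis lower bound of the whole class with a remainder of order $\sqrt{\ln T}(\ln\ln T)^3$. The same algorithm is minimax optimal and sub-UCB, and its finite-time regret adapts to the variances. It uses no assumption beyond those of MS.

## 1 INTRODUCTION

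In a $K$-armed bandit, arm $a\in[K]$ has an unknown reward law $\nu_a$ with mean $\mu_a$. In round $t$ the learner pulls an arm $I_t$ and sees a fresh sample from $\nu_{I_t}$. Performance is measured by the regret
$$\mathrm{Reg}_T=\sum_{t=1}^T\Delta_{I_t},\qquad \Delta_a=\max_b\mu_b-\mu_a .$$
The learner knows only that every $\nu_a$ belongs to
$$\mathcal G_\sigma=\big\{\nu:\ \mathbb E_\nu e^{\lambda(X-\mathbb E_\nu X)}\le e^{\sigma^2\lambda^2/2}\ \text{ for all }\lambda\in\mathbb R\big\}.$$

Maillard sampling (Maillard, 2013) pulls arm $a$ with probability proportional to $\exp(-N_a\hat\Delta_a^2/(2\sigma^2))$, where $N_a$ is the pull count and $\hat\Delta_a$ the empirical gap. These probabilities can be logged, which is useful for off-policy evaluation. Bian and Jun (2022) proved a finite-time bound for MS with leading coefficient $\sum_a2\sigma^2/\Delta_a$. They also designed a variant, MS$^+$, with worst-case regret $O(\sigma\sqrt{KT\ln K})$.

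The coefficient $2\sigma^2/\Delta_a$ is commonly called asymptotically optimal because it matches the lower bound at Gaussian instances. At a general instance of $\mathcal G_\sigma$, the lower bound has the coefficient $\Delta_a/\kappa_a$, where
$$\kappa_a=\inf\big\{\mathrm{KL}(\nu_a,Q):\ Q\in\mathcal G_\sigma,\ \mathbb E_QX>\max_b\mu_b\big\}.$$
This quantity is awkward to work with. The class is not convex, and it is cut out by a continuum of constraints, any of which may be tight.

We make two contributions. First, we give an algorithm that attains $\Delta_a/\kappa_a$ at every instance and also improves the finite-time and worst-case bounds of MS and MS$^+$ (Section 4). Second, we quantify the gain (Section 5). We determine exactly when the two coefficients agree, and we show that the optimal one is governed by
$$H_a=\frac{V_a}{\Delta_a}+\sigma\sqrt{\ln\Big(e+\frac{\sigma}{\Delta_a}\Big)},\qquad V_a=\mathrm{Var}(\nu_a).$$
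We also show that MS and MS$^+$ always pay the Gaussian coefficient, so a new algorithm is necessary.

| | Coefficient of $\ln T$ | Sub-UCB | Minimax ratio | Anytime | Sampling probability |
|---|---|---|---|---|---|
| AOUCB (Lattimore and Szepesvári, 2020, Ch. 8) | $2\sigma^2/\Delta_a$ | yes | $\sqrt{\ln T}$ | yes | deterministic |
| AdaUCB (Lattimore, 2018; Gaussian rewards) | $2\sigma^2/\Delta_a$ | yes | $1$ | no | deterministic |
| MS$^+$ (Bian and Jun, 2022) | $2\sigma^2/\Delta_a$ | yes | $\sqrt{\ln K}$ | yes | closed form |
| MS$^\star$ without histograms (**this work**) | $\min\{2\sigma^2/\Delta_a,\,O(H_a)\}$ | yes | $1$ | yes | closed form |
| MS$^\star$ (**this work**) | $\Delta_a/\kappa_a$ (optimal) | yes | $1$ | yes | finite convex programs |

Table 1: Guarantees when $\sigma$ is known.

## 2 PRELIMINARIES

**Notations.** We order the arms so that $\mu_1\ge\dots\ge\mu_K$. Within round $t$, the symbols $N_a$, $\hat\mu_a$, $\hat\mu_{\max}=\max_b\hat\mu_b$ and $\hat\Delta_a=\hat\mu_{\max}-\hat\mu_a$ refer to the data of the first $t-1$ rounds. The *leader* is the first arm with $\hat\Delta_a=0$.

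We draw all rewards in advance in a *table* and write $\hat\mu_{a,(n)}$ for the mean of the first $n$ rewards of arm $a$. The constant $C$ may change from line to line and is absolute unless stated otherwise. The algorithm and all proofs are written for $\sigma=1$, with $\mathcal G=\mathcal G_1$. The general case follows by dividing the rewards by $\sigma$.

**Regret optimality.** Suppose an algorithm has $\mathbb E\mathrm{Reg}_T=o(T^\alpha)$ for every $\alpha>0$ and every instance in $\mathcal G_\sigma^K$. Then at every such instance
$$\liminf_{T\to\infty}\frac{\mathbb E\mathrm{Reg}_T}{\ln T}\ge\sum_{a:\Delta_a>0}\frac{\Delta_a}{\kappa_a}\tag{1}$$
(Burnetas and Katehakis, 1996; Lattimore and Szepesvári, 2020, Theorem 16.2).

An algorithm is *sub-UCB* if $\mathbb E\mathrm{Reg}_T\le C\sum_{a:\Delta_a>0}(\Delta_a+\sigma^2\ln(T)/\Delta_a)$. It has *minimax ratio* $f$ if $\mathbb E\mathrm{Reg}_T\le C(f\sigma\sqrt{KT}+\sum_a\Delta_a)$, and ratio $1$ is optimal. It is *anytime* if it does not use $T$.

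**Probabilistic tools.** Let $S_k$ be a sum of $k$ centered samples from a law in $\mathcal G$. Ville's inequality for $e^{\lambda S_k-k\lambda^2/2}$ gives, for $y,\varepsilon>0$,
$$\mathbb P\big(\max_{k\le n}S_k\ge y\big)\le e^{-y^2/(2n)},\qquad \mathbb P(\exists k\ge n:S_k\ge k\varepsilon)\le e^{-n\varepsilon^2/2},\tag{2}$$
and the same holds for $-S_k$. Let $\tau_a^\pm(\varepsilon)$ be the last $n$ with $\pm(\hat\mu_{a,(n)}-\mu_a)>\varepsilon$, or $0$ if there is none. Then
$$\mathbb P(\tau_a^\pm(\varepsilon)\ge n)\le e^{-n\varepsilon^2/2},\qquad\mathbb E\tau_a^\pm(\varepsilon)\le2/\varepsilon^2.\tag{3}$$

We also use the inequality of Harris (1960). If $F$ and $G$ are nonnegative, coordinatewise nondecreasing functions of a sequence of independent real random variables, then $\mathbb E[FG]\ge\mathbb EF\,\mathbb EG$. The inequality is reversed if one of the two is nonincreasing.

## 3 RELATED WORK

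MS is the Gaussian case of the MED rule of Honda and Takemura (2011). Qin et al. (2023, 2025) treat bounded rewards and exponential families, and they observe that MS itself has minimax ratio $\sqrt{\ln K}$.

The Burnetas–Katehakis bound has been attained for semi-bounded rewards (Honda and Takemura, 2015) and for classes given by a single moment condition (Agrawal et al., 2021; Baudry et al., 2023). The latter cover a variant of the sub-Gaussian model, but that variant is a different class with a different constant. Chang (2026) studies risk-averse Thompson sampling in a sub-Gaussian model under further assumptions.

There are also general results. Panda and Agrawal (2026) prove asymptotic optimality for classes whose empirical divergence satisfies two concentration assumptions. The preprint arXiv:2612.15875 derives it from log-optimal asymptotic e-values, and Ram and Ramdas (2026) construct sequential tests for weakly compact hypotheses. The first-order limit for $\mathcal G_\sigma$ may also be reachable along these lines. We know of no result for this class that gives a remainder uniform over reward laws, or that combines the optimal constant with sub-UCB and minimax bounds.

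Several of our ingredients have precedents.

- From Bian and Jun (2022) we take the polynomial inflation of the Gaussian weight and the three-way split of the pulls. As they and Agrawal and Goyal (2017) do, we charge bad rounds to pulls of an optimal arm.
- Reducing exploration by the number of arms goes back to Audibert and Bubeck (2009) and was used for randomized algorithms by Jin et al. (2022). Data-dependent counts of arms are due to Lattimore (2016, 2018).
- Our first test statistic is a truncated betting statistic in the style of Waudby-Smith and Ramdas (2024). It plays the role that the empirical Bernstein bound plays in Audibert et al. (2009).
- Our second statistic uses the method of types, and its analysis uses the reverse information projection (Li, 1999).

## 4 MAILLARD SAMPLING STAR (MS$^\star$)

The result we improve is the following.

**Theorem 1** (Bian and Jun, 2022, Theorem 2 and its proof). *For $c\in(0,1]$, MS satisfies*
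$$\mathbb E\mathrm{Reg}_T\le\sum_{a:\Delta_a>0}\Big[\frac{2\sigma^2(1+c)^2}{\Delta_a}\ln\Big(e+\frac{T\Delta_a^2}{\sigma^2}\Big)+O\Big(\Delta_a+\frac{\sigma^2}{c^2\Delta_a}\ln\Big(e+\frac{\sigma^2}{c^2\Delta_a^2}\Big)\Big)\Big].$$

MS sees a sample only through its mean. MS$^\star$ adds two statistics that measure the evidence, in a sample $X_1,\dots,X_n$, that the true mean lies below a level $m$.

**The betting statistic** is
$$W_n^{\rm bet}(m)=\frac1{(n+1)^3}\sum_{k=1}^n\ \prod_{l=1}^n\frac{\max\{1+(m-X_l)/k,\ 1/2\}}{1+2k^{-2}e^{-k^2/8}}.$$

**The histogram statistic** uses $h=n^{-1/2}$, $M=\lceil\ln(en)/h\rceil$, $R=Mh$ and the grid $\mathcal X=\{-R,-R+h,\dots,R\}$. For an integer $j$, let $\rho_j(x)$ be $h\lfloor x/h\rfloor-jh$ clipped to $[-R,R]$. Let $\hat p^{(j)}$ be the empirical law of $\rho_j(X_1),\dots,\rho_j(X_n)$.

Put $\varphi(y)=e^y-1-y$. Let $\mathcal C_n$ be the polytope of probability vectors $q$ on $\mathcal X$ such that
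$$\Big|\sum_xq_xx\Big|\le2h,\qquad\sum_xq_x\varphi(\lambda x)\le e^{(1+2h)^2\lambda^2/2}-1\quad\text{for all }\lambda\in\tfrac1n\mathbb Z\cap[-3R,3R].$$
Define
$$D_n(m)=\min_{j\ge\lfloor m/h\rfloor}\ \min_{q\in\mathcal C_n}\mathrm{KL}(\hat p^{(j)},q),\qquad W_n^{\rm hist}(m)=\frac{e^{nD_n(m)}}{(n+1)^{2M+3}}.$$
At most $2Mn+1$ distinct histograms occur as $j$ varies. So $D_n(m)$ is a minimum over polynomially many convex programs of polynomial size.

Let $W_{a,n}=W^{\rm bet}_{a,n}+W^{\rm hist}_{a,n}$, computed from the first $n$ rewards of arm $a$. Finally, define the inflated Gaussian weight
$$g(z)=(1+z^2/4)^2e^{-z^2/2}.$$
It decreases on $[0,\infty)$ from $g(0)=1$. Since $1+y\le\gamma^{-1}e^{\gamma y}$ for $y\geq0$,
$$g(z)\le\gamma^{-2}e^{-(1-\gamma)z^2/2}\qquad\text{for all }\gamma\in(0,1].\tag{4}$$

> **Algorithm 1: MS$^\star$.** Pull each arm once. In each later round:
>
> 1. For each arm let $z_a=\sqrt{N_a}\,\hat\Delta_a$. Set $r_a=1$ if $z_a\le3$, and otherwise
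> $$r_a=\#\{j\in[K]:\ N_j\ge N_a,\ \hat\Delta_j\le4\hat\Delta_a\}.$$
> 2. Set
> $$w_a=\frac12\min\Big\{\frac{g(z_a)}{r_a},\ \frac K{W_{a,N_a}(\hat\mu_{\max})}\Big\}.$$
> 3. Scan the arms in increasing order of $N_a$, breaking ties by index. On reaching $a$, stop and pull it with probability $w_a$. If the scan never stops, pull the leader.

Writing $\prec$ for the scan order, the sampling probabilities are
$$p_{t,a}=w_a\prod_{j\prec a}(1-w_j)+\mathbf 1\{a\text{ is the leader}\}\prod_{j}(1-w_j)>0.$$

Our main result is the following.

**Theorem 2.** *For every $K\ge2$ and all $\nu_1,\dots,\nu_K\in\mathcal G_\sigma$, MS$^\star$ has the following guarantees.*

*(a) For all $T\ge16$, with a hidden constant that depends only on $\sigma$ and $(\Delta_1,\dots,\Delta_K)$,*
$$\mathbb E\mathrm{Reg}_T\le\sum_{a:\Delta_a>0}\frac{\Delta_a}{\kappa_a}\ln T+O\big(\sqrt{\ln T}\,(\ln\ln T)^3\big).$$

*(b) For all $T\ge2$ and $c\in(0,1]$,*
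$$\mathbb E\mathrm{Reg}_T\le\sum_{a:\Delta_a>0}\Big[\min\Big\{\frac{2\sigma^2(1+c)}{\Delta_a}\ln\Big(e+\frac{T\Delta_a^2}{\sigma^2}\Big),\ CH_a\ln T\Big\}+C\Big(\Delta_a+\frac{\sigma^2}{c^2\Delta_a}\Big)\Big].$$

*(c) For all $T\ge1$, $\ \mathbb E\mathrm{Reg}_T\le C\big(\sigma\sqrt{KT}+\sum_a\Delta_a\big)$.*

*Parts (b) and (c) also hold for the closed-form algorithm obtained by dropping $W^{\rm hist}$.*

By (1), the coefficient in (a) cannot be improved at any instance. Part (b) implies the bound of Theorem 1, removes the logarithm from its second term and shows that MS$^\star$ is sub-UCB. Part (c) removes the factor $\sqrt{\ln K}$ of MS$^+$. The optimal arm need not be unique.

### 4.1 Proof of Theorem 2

We use three lemmas, proved in Appendices A and B. The first says that the statistics do not overstate the evidence.

**Lemma 3.** *$W_{a,n}^{\rm bet}(m)$ and $W_{a,n}^{\rm hist}(m)$ are nondecreasing in $m$, and $\sum_{n\ge1}\mathbb EW_{a,n}(\mu_a)\le2$.*

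The second says that evidence against a suboptimal arm accumulates at the right rate.

**Lemma 4.** *Let $\Delta_a>0$.*

*(i) If $\Delta_a\le1$ and $n\ge k:=\lceil16H_a\rceil$, then*
$$\mathbb E\big[1/W_{a,n}^{\rm bet}(\mu_a+\tfrac34\Delta_a)\big]\le(n+1)^3e^{-n\Delta_a/(2k)}.$$

*(ii) There are $C',n_0,\eta_0>0$, depending only on $\Delta_a$, with the following property. For each $n\ge n_0$ and $\eta\in[0,\eta_0]$, with probability at least $1-n^{-2}$,*
$$\tfrac1n\ln W^{\rm hist}_{a,n}(\mu_1-\eta)\ge\kappa_a-C'\big(\eta+(\ln n)^3/\sqrt n\big).$$

Let $x_t=\mu_1-\hat\mu_{\max}$ and fix $\gamma\in(0,1/4]$. The first $K$ rounds cost $\sum_a\Delta_a$. Each later pull of a suboptimal arm $a$ falls into one of three cases:

- (F1) $x_t\le\gamma\Delta_a$ and $\hat\mu_a\le\mu_a+\gamma\Delta_a$;
- (F2) $x_t\le\gamma\Delta_a$ and $\hat\mu_a>\mu_a+\gamma\Delta_a$;
- (F3) $x_t>\gamma\Delta_a$.

There are at most $\tau_a^+(\gamma\Delta_a)$ pulls of type (F2), so they cost at most $2/(\gamma^2\Delta_a)$ in expectation. The third lemma handles (F3).

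**Lemma 5.** *Let $\delta>0$. Let $K_0$ be the number of optimal arms and $K_\delta=\#\{j:\Delta_j<\delta\}$. The expected regret from (F3) pulls of arms with $\Delta_a\ge\delta$ is at most*
$$\frac C{\gamma^2}\Big(\frac{K_\delta}{K_0\delta}+\sum_{a:\Delta_a\ge\delta}\frac1{\Delta_a}\Big)+4\Delta_K.$$
*This holds with or without $W^{\rm hist}$.*

Taking $\delta$ to be the smallest positive gap gives $K_\delta=K_0$. Hence all pulls other than those of type (F1) cost at most
$$C\sum_{a:\Delta_a>0}\Big(\Delta_a+\frac1{\gamma^2\Delta_a}\Big).\tag{5}$$
It remains to count (F1) pulls. Under (F1) we have $\hat\Delta_a\ge(1-2\gamma)\Delta_a>0$. So $a$ is not the leader, and $p_{t,a}\le w_a$.

**Part (a).** Take $\gamma=1/4$ and fix a suboptimal arm $a$. In this part constants may depend on the gaps, so we may assume that $T$ is large. Let
$$u=\Big\lceil\frac{\ln T}{\kappa_a}+C_1\sqrt{\ln T}(\ln\ln T)^3\Big\rceil,\qquad\eta=\sqrt{2\ln(u)/u}.$$
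By Proposition 6(i) and (9) below, $\kappa_a$ lies between two positive functions of $\Delta_a$. Hence, for a suitable $C_1$ and all $n>u$, the inequality of Lemma 4(ii) implies
$$\ln W_{a,n}(\mu_1-\eta)\ge u\big(\kappa_a-2C'(\ln u)^3/\sqrt u\big)\ge\ln(KT).\tag{6}$$

At most $u$ pulls of type (F1) have $N_a\le u$. We split the others into three groups.

1. *Pulls with $x_t\le\eta$.* In expectation, (6) fails for at most $\sum_nn^{-2}$ values of $n>u$, and each value accounts for at most one pull. At all other values $w_a\le1/T$. This group has expected size $O(1)$.
2. *Pulls with $x_t>\eta$ and $N_a\le N_1$.* Here $u<N_a\le N_1\le\tau_1^-(\eta)$. By (3), the expected size is at most $\sum_{n>u}e^{-n\eta^2/2}\le2\eta^{-2}e^{-u\eta^2/2}\le1$.
3. *Pulls with $x_t>\eta$ and $N_a>N_1$.* The scan must first reach arm 1. It must then stop at $a$, which has probability at most $g(\sqrt u\Delta_a/2)$. By (13) in Appendix B, the expected number of rounds in which $x_t>\eta$ and the scan reaches arm 1 is $O(K/\eta^2)$. So the expected size is $O(Ku\,g(\sqrt u\Delta_a/2))=O(1)$.

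The expected number of (F1) pulls is therefore at most $u+O(1)$. Together with (5), this proves (a).

**Part (b).** Take $\gamma=c/10$. Then $(1-\gamma)(1-2\gamma)^2\ge1-5\gamma\ge1/(1+c)$. Let
$$u=2(1+c)\Delta_a^{-2}\ln(e+T\Delta_a^2).$$
Under (F1) with $N_a>u$, inequality (4) gives $p_{t,a}\le1/(\gamma^2T\Delta_a^2)$. So the (F1) pulls of $a$ cost at most $\Delta_au+1/(\gamma^2\Delta_a)$. This gives the first term of the minimum.

If $\Delta_a>1$, that term is already at most $C\ln T\le CH_a\ln T$. If $\Delta_a\le1$, take instead $u=12k\ln(T)/\Delta_a\ge k$, with $k$ as in Lemma 4(i). Under (F1), $\hat\mu_{\max}\ge\mu_a+\frac34\Delta_a$. We may assume $K\le T$, so the expected number of (F1) pulls with $N_a>u$ is at most
$$TK\sum_{u<n<T}\mathbb E\big[1/W^{\rm bet}_{a,n}(\mu_a+\tfrac34\Delta_a)\big]\le T^6e^{-u\Delta_a/(2k)}=1.$$
Thus the (F1) pulls cost at most $12k\ln T+\Delta_a$. Together with (5), this proves (b).

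**Part (c).** Take $\gamma=1/4$ and $\delta=\sqrt{K/T}$. Arms with $\Delta_a<\delta$ cost at most $\sqrt{KT}$ in total. For the other arms, (F2) and (F3) cost $O(K/\delta+\Delta_K)$ by (3) and Lemma 5.

For (F1), fix an integer $k\ge0$, put $\Delta=2^k\delta$, and consider the arms with $\Delta\le\Delta_a<2\Delta$. Let $u=64(k+1)/\Delta^2$. Call an (F1) pull of such an arm *late* if $N_a>\max\{u,\tau_a^-(\Delta/4)\}$. By (3), the (F1) pulls that are not late cost at most
$$2\Delta K(u+32/\Delta^2)\le C(k+1)2^{-k}\sqrt{KT}.$$

Let $J_n$ be the number of late pulls made with $N_a=n$. These pulls belong to distinct arms. Consider the $l$-th of them, made by arm $a$. At that moment $z_a\ge\sqrt n\Delta/2>3$. Each of the $l-1$ earlier arms $j$ has $N_j>n>\tau_j^-(\Delta/4)$, so
$$\hat\Delta_j-\hat\Delta_a=\hat\mu_a-\hat\mu_j\le(\mu_1-\tfrac34\Delta)-(\mu_1-\tfrac94\Delta)\le3\hat\Delta_a.$$
Therefore $r_a\ge l$.

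Put $g_n=g(\sqrt n\Delta/2)$. Under (F1) we have $p_{t,a}\le g_{N_a}/r_a$. So the sum of $r_a/g_{N_a}$ over all late pulls has expectation at most $KT$, which gives
$$\mathbb E\sum_{n>u}\frac{J_n^2}{2g_n}\le KT.$$
By (4) with parameter $1/2$,
$$\sum_{n>u}g_n\le4e^{-u\Delta^2/32}\sum_{n\ge1}e^{-n\Delta^2/32}\le128e^{-2(k+1)}/\Delta^2.$$
Cauchy–Schwarz now shows that the late pulls cost at most
$$2\Delta\,\mathbb E\sum_nJ_n\le2\Delta\Big(2KT\sum_{n>u}g_n\Big)^{1/2}\le32e^{-k-1}\sqrt{KT}.$$
Summing over $k$ proves (c). Parts (b) and (c) did not use Lemma 4(ii), so they hold without $W^{\rm hist}$. ∎

## 5 THE OPTIMAL CONSTANT

The next result, proved in Appendix C, measures the gain in Theorem 2.

**Proposition 6.** *Let $\Delta_a>0$.*

*(i) We have $\Delta_a/\kappa_a\le2\sigma^2/\Delta_a$. Equality holds if and only if $\mathbb E_{\nu_a}e^{\lambda(X-\mu_a)}=e^{\sigma^2\lambda^2/2}$ at $\lambda=\Delta_a/\sigma^2$.*

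*(ii) We have $\Delta_a/\kappa_a\le CH_a$. If $\nu_a\in\mathcal G_{\sigma/2}$ and $\Delta_a\le\sigma/100$, then also $\Delta_a/\kappa_a\ge H_a/C$.*

*(iii) At every instance in $\mathcal G_\sigma^K$, both MS and MS$^+$ satisfy*
$$\liminf_{T\to\infty}\frac{\mathbb E\mathrm{Reg}_T}{\ln T}\ge\sum_{b:\Delta_b>0}\frac{2\sigma^2}{\Delta_b}.$$

Both sides of the condition in (i) are entire functions of $\lambda$. So unless $\nu_a=\mathcal N(\mu_a,\sigma^2)$, MS$^\star$ has a strictly smaller coefficient than MS and MS$^+$ for all gaps outside a discrete set.

The ratio is unbounded. If $V_a\le\sigma\Delta_a$, the coefficient drops from $2\sigma^2/\Delta_a$ to $O(\sigma\sqrt{\ln(e+\sigma/\Delta_a)})$. Part (ii) also shows that neither term of $H_a$ can be removed from Theorem 2(b).

## 6 CONCLUSION

One anytime algorithm with explicit sampling probabilities attains the optimal regret coefficient at every sub-Gaussian instance while being minimax optimal and sub-UCB.

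The result is theoretical, and three limitations suggest further work. First, the hidden constant in Theorem 2(a) is large, and we do not claim that the order of the remainder is optimal. Second, the exact coefficient uses convex programs, and we do not know whether a simple closed-form weight can attain it. Third, an arm late in the scan can receive a probability exponentially small in $K$, so the variance of off-policy estimates needs separate study.

## References

- Agrawal, S. and Goyal, N. (2017). Near-optimal regret bounds for Thompson sampling. *J. ACM*.
- Agrawal, S., Juneja, S. and Koolen, W. M. (2021). Regret minimization in heavy-tailed bandits. *COLT*.
- *Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values* (2026). arXiv:2612.15875.
- Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.
- Audibert, J.-Y., Munos, R. and Szepesvári, C. (2009). Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theor. Comput. Sci.*
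- Baudry, D., Suzuki, K. and Honda, J. (2023). A general recipe for the analysis of randomized multi-armed bandit algorithms. arXiv:2303.06058.
- Bian, J. and Jun, K.-S. (2022). Maillard sampling: Boltzmann exploration done optimally. *AISTATS*.
- Burnetas, A. N. and Katehakis, M. N. (1996). Optimal adaptive policies for sequential allocation problems. *Adv. Appl. Math.*
- Chang, J. Q. L. (2026). Asymptotic optimality of Thompson sampling for risk-averse bandits with sub-Gaussian rewards. arXiv:2606.09191.
- Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*
- Honda, J. and Takemura, A. (2011). An asymptotically optimal policy for finite support models in the multiarmed bandit problem. *Mach. Learn.*
- Honda, J. and Takemura, A. (2015). Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. *JMLR*.
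- Jin, T., Xu, P., Xiao, X. and Anandkumar, A. (2022). Finite-time regret of Thompson sampling algorithms for exponential family multi-armed bandits. *NeurIPS*.
- Lattimore, T. (2016). Regret analysis of the anytime optimally confident UCB algorithm. arXiv:1603.08661.
- Lattimore, T. (2018). Refining the confidence level for optimistic bandit strategies. *JMLR*.
- Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
- Li, J. Q. (1999). *Estimation of Mixture Models*. PhD thesis, Yale University.
- Maillard, O.-A. (2013). *Apprentissage séquentiel: bandits, statistique et renforcement*. PhD thesis, Université Lille 1.
- Panda, S. and Agrawal, S. (2026). Regret tail characterization of optimal bandit algorithms with generic rewards. arXiv:2604.14876.
- Qin, H., Jun, K.-S. and Zhang, C. (2023). Kullback-Leibler Maillard sampling for multi-armed bandits with bounded rewards. *NeurIPS*.
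- Qin, H., Jun, K.-S. and Zhang, C. (2025). Achieving adaptivity and optimality for multi-armed bandits using exponential Kullback-Leibler Maillard sampling. arXiv:2502.14379.
- Ram, A. and Ramdas, A. (2026). Power one sequential tests exist for weakly compact $\mathscr P$ against $\mathscr P^c$. arXiv:2604.03218.
- Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *J. R. Stat. Soc. B*.

## A Proofs for the Evidence Statistics

### A.1 Repairing a nearly sub-Gaussian law

Let $\mathcal A(s)$ be the set of probability measures $Q$ on $\mathbb R$ with
$$\int\varphi(\lambda x)\,dQ\le e^{s^2\lambda^2/2}-1\quad\text{for all }\lambda\in\mathbb R.$$
This set is convex and grows with $s$. Its members have second moment at most $s^2$. The centered members of $\mathcal A(1)$ are exactly the centered members of $\mathcal G$.

We use that $\varphi$ is convex, that it increases away from $0$ on both sides, and that
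$$\varphi(y)\le e^{y^2}-1,\qquad\varphi(\lambda x)=\lambda^2x^2\int_0^1(1-v)e^{v\lambda x}\,dv.\tag{7}$$

Part (iv) of the next lemma is the key to Theorem 2(a). It moves a nearly feasible law into $\mathcal G$ at a cost linear in the violation, however many constraints are tight. Inequalities between measures are meant setwise.

**Lemma 7.** *Let $s\ge1$.*

*(i) If the law of $X$ is in $\mathcal A(s)$ and $|\xi|\le d$, then the law of $X+\xi$ is in $\mathcal A(s+2d)$. Here $\xi$ may depend on $X$.*

*(ii) Let $Q\in\mathcal A(s)$, $\theta=s^{-2}$ and $f(x)=\theta^2e^{-(1-\theta)x^2/2}$. Then $fQ+(1-\int f\,dQ)\delta_0\in\mathcal A(1)$.*

*(iii) If $Q\in\mathcal A(1)$ has mean $\beta$, then some centered $Q'\in\mathcal G$ satisfies $Q'\ge Q/(1+2|\beta|)$.*

*(iv) Let $\eta\le1$, $Q\in\mathcal A(1+\eta)$, $|\mathbb E_QX|\le\eta$ and $|m|\le\eta$. Then some $Q'\in\mathcal G$ with mean $m$ satisfies $Q'\ge e^{-C\eta(1+x^2)}Q$.*

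*Proof.* (i) Assume $d>0$ and put $s'=s+2d$. By convexity and (7),
$$\mathbb E\varphi(\lambda(X+\xi))\le\frac s{s'}\,\mathbb E\varphi\Big(\frac{s'\lambda X}s\Big)+\frac{2d}{s'}\,\mathbb E\varphi\Big(\frac{s'\lambda\xi}{2d}\Big)\le e^{s'^2\lambda^2/2}-1.$$

(ii) For $v\in[0,1]$ we have $v\lambda x-(1-\theta)x^2/2\le v\theta\lambda x+(1-\theta)\lambda^2/2$. By (7), this gives $f(x)\varphi(\lambda x)\le e^{(1-\theta)\lambda^2/2}\varphi(\theta\lambda x)$. Hence
$$\int f(x)\varphi(\lambda x)\,dQ\le e^{(1-\theta)\lambda^2/2}\big(e^{\theta\lambda^2/2}-1\big)\le e^{\lambda^2/2}-1.$$
The atom at $0$ contributes nothing.

(iii) By (7), the point masses at $\pm1/2$ lie in $\mathcal A(1)$. Take $Q'=(Q+2|\beta|\delta_{-\mathrm{sgn}(\beta)/2})/(1+2|\beta|)$.

(iv) Translate $Q$ by $-m$. By (i), the result lies in $\mathcal A(1+3\eta)$, and its mean is at most $2\eta$ in absolute value. Its third absolute moment is at most $C$, because $|x|^3\le6(\varphi(x)+\varphi(-x))$.

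Apply (ii), where now $1-\theta\le6\eta$. The new law has mean at most $2\eta+3\eta\,\mathbb E|X|^3\le C\eta$ in absolute value. Apply (iii) and translate back, using $(x-m)^2\le2x^2+2$. ∎

We will use the following fact repeatedly:
$$Q\ge f\nu\ \text{ with }f>0\ \ \nu\text{-a.e.}\quad\Longrightarrow\quad\mathrm{KL}(\nu,Q)\le-\mathbb E_\nu\ln f(X).\tag{8}$$
As a first application, translate so that $\mu_1=-1$. Then $\nu_a\in\mathcal A(3+2\Delta_a)$ by (i). Parts (ii) and (iii) give a centered $Q\in\mathcal G$ with $Q\ge\frac13(3+2\Delta_a)^{-4}e^{-x^2/2}\nu_a$. Therefore
$$\kappa_a\le\bar\kappa:=\ln3+4\ln(3+2\Delta_a)+\tfrac12\big(1+(1+\Delta_a)^2\big).\tag{9}$$

### A.2 Proof of Lemma 3

Monotonicity is clear from the definitions. Let $X\sim\nu_a$ and $\mu=\mu_a$. By (2), $\mathbb E(\pm(X-\mu)-y)_+\le e^{-y^2/2}/y$ for $y>0$.

For the betting statistic,
$$\mathbb E\max\{1+(\mu-X)/k,\ 1/2\}=1+\tfrac1k\mathbb E(X-\mu-k/2)_+\le1+2k^{-2}e^{-k^2/8}.$$
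So $\mathbb EW_n^{\rm bet}(\mu)\le(n+1)^{-2}$.

For the histogram statistic, take $j=\lfloor\mu/h\rfloor$ and let $q$ be the law of $\rho_j(X)$. We claim that $q\in\mathcal C_n$. Before clipping, $\rho_j(X)$ equals $X-\mu+\xi$ with $|\xi|\le h$. Clipping can only decrease $\varphi(\lambda\,\cdot)$, so $q\in\mathcal A(1+2h)$ by Lemma 7(i). The clipped version of $X-\mu$ has mean at most $e^{-R^2/2}/R\le h$ in absolute value. Since clipping is 1-Lipschitz, the mean of $q$ is at most $2h$ in absolute value. This proves the claim.

Thus $D_n(\mu)\le\mathrm{KL}(\hat p^{(j)},q)$. By the method of types, $\hat p^{(j)}$ takes at most $(n+1)^{2M+1}$ values, and it takes the value $p$ with probability at most $e^{-n\mathrm{KL}(p,q)}$. So $\mathbb EW_n^{\rm hist}(\mu)\le(n+1)^{-2}$. Summing over $n$ completes the proof. ∎

### A.3 Proof of Lemma 4

We drop the subscript $a$.

**Part (i).** For all real $y$ we have $1/\max\{1+y,1/2\}\le1-y+2y^2$. So the reciprocal of each factor in the $k$-th product has expectation at most
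$$\exp\Big(-\frac{3\Delta}{4k}+\frac{2(V+\Delta^2+e^{-k^2/8})}{k^2}\Big).$$
Since $k\ge16H$, we have $e^{-k^2/8}\le\Delta$. Also $\Delta^2\le\Delta$ and $2(V+2\Delta)\le4\Delta H\le k\Delta/4$. The display is therefore at most $e^{-\Delta/(2k)}$. Keep only the $k$-th product and use independence.

**Part (ii).** Here constants may depend on $\Delta$, $n$ is large and $\eta$ is small.

*Step 1: $\mathcal C_n\subseteq\mathcal A(1+Ch)$.* Let $q\in\mathcal C_n$, $\Phi(\lambda)=\sum_xq_x\varphi(\lambda x)$ and $s=(1+h)(1+2h)$. There are three ranges of $\lambda$.

- If $h\le|\lambda|\le2R$, the next point of $\frac1n\mathbb Z$ away from zero has modulus at most $\min\{(1+h)|\lambda|,3R\}$. So $\Phi(\lambda)\le e^{s^2\lambda^2/2}-1$.
- If $|\lambda|>2R$, then $\Phi(\lambda)\le e^{|\lambda|R}-1\le e^{\lambda^2/2}-1$.
- If $|\lambda|<h$, we use that $\Phi(\lambda)/\lambda^2$ is convex by (7). Comparison with $\lambda=\pm h$ gives $\Phi(\lambda)\le\lambda^2h^{-2}(e^{s^2h^2/2}-1)\le(1+Ch)^2\lambda^2/2$.

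*Step 2: distant shifts.* Let $L=2+4e^{\bar\kappa}$, with $\bar\kappa$ from (9), and take $n$ so large that $R\ge L$. Since $\mathbb P(X>\mu+2)<1/4$, Hoeffding's inequality shows that at least half of the samples are at most $\mu+2$, with probability at least $1-e^{-n/8}$.

On this event, for every $j$ with $jh>\mu+L$, the histogram $\hat p^{(j)}$ gives mass at least $1/2$ to $\{x\le2-L\}$. By Step 1 and Chebyshev's inequality, each $q\in\mathcal C_n$ gives this set mass at most $4/(L-2)^2=e^{-2\bar\kappa}/4$. Data processing then yields
$$\mathrm{KL}(\hat p^{(j)},q)\ge\tfrac12\ln(4e^{2\bar\kappa})-\ln2\ge\kappa.$$

*Step 3: nearby shifts in the population.* It remains to treat the $O(\sqrt n)$ values of $j$ with $\mu_1-\eta-h<jh\le\mu+L$. Fix one and translate so that $j=0$. Then $\mu_1<\eta+h$ and $|\mu|\le L$. Let $p$ be the law of $\rho_0(X)$ under $\nu$. We claim that
$$\mathrm{KL}(p,q)\ge\kappa-C(\eta+h)\quad\text{for every }q\in\mathcal C_n.\tag{10}$$

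Assume the left side is finite. For each grid point $x$ with $|x|<R$ and $p_x>0$, replace the atom $q_x\delta_x$ of $q$ by $q_x\,\nu(\,\cdot\mid[x,x+h))$. This moves mass by at most $h$. By Step 1 and Lemma 7(i), the resulting law $Q_0$ lies in $\mathcal A(1+Ch)$, and its mean is at most $3h$ in absolute value.

To cover the tails, note that $\nu\in\mathcal A(1+2L)$. Lemma 7(ii) gives $\tilde\nu\in\mathcal A(1)$ with $\tilde\nu\ge(1+2L)^{-4}e^{-y^2/2}\nu$. Apply Lemma 7(iv) to $(1-h)Q_0+h\tilde\nu$ with target mean $\eta+h$. We obtain $Q\in\mathcal G$ with mean greater than $\mu_1$ and $Q\ge f\nu$, where
$$f(y)=e^{-C(\eta+h)(1+y^2)}\times\begin{cases}(1-h)\,q_x/p_x&\text{if }x=\rho_0(y)\ne\pm R,\\ h(1+2L)^{-4}e^{-y^2/2}&\text{otherwise.}\end{cases}$$

The second case has $\nu$-probability at most $2e^{-(R-1-L)^2/2}\le n^{-2}$. By (8) and Cauchy–Schwarz,
$$\kappa\le\mathrm{KL}(\nu,Q)\le\sum_{|x|<R}p_x\ln\frac{p_x}{q_x}+C(\eta+h).$$
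Each of the two omitted terms of $\mathrm{KL}(p,q)$ is at least $p_x\ln p_x\ge-\sqrt{p_x}\ge-1/n$. This proves (10).

*Step 4: nearby shifts in the sample.* By the claim in Section A.2, $\mathcal C_n$ contains the image $q^{\mathcal N}$ of the standard normal law under $\rho_0$. All its coordinates are at least $e^{-CR^2}$.

Let $q^*$ minimize $\mathrm{KL}(p,\cdot)$ over $\mathcal C_n$; the minimum is finite. Differentiating along the segment from $q^*$ to any $q\in\mathcal C_n$ gives $\sum_xq_xp_x/q_x^*\le1$, with the convention $0/0=0$. Put $e_x=h+(1-h)p_x/q^*_x$. Then $\sum_xq_xe_x\le1$ on $\mathcal C_n$. Taking $q=q^{\mathcal N}$ and using $e_x\ge h$ shows that $|\ln e_x|\le CR^2$.

By Jensen's inequality,
$$\min_{q\in\mathcal C_n}\mathrm{KL}(\hat p^{(0)},q)\ge\sum_x\hat p_x^{(0)}\ln e_x.$$
The right side is an average of $n$ independent variables bounded by $CR^2$. Its mean is at least $\mathrm{KL}(p,q^*)+\ln(1-h)$. By Hoeffding's inequality, it falls more than $(\ln n)^3/\sqrt n$ below its mean with probability at most $e^{-(\ln n)^2/C}$.

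Take a union bound over the nearby shifts and the event of Step 2. With (10), this gives
$$D_n(\mu_1-\eta)\ge\kappa-C\big(\eta+(\ln n)^3/\sqrt n\big)$$
with probability at least $1-n^{-2}$. Finally, $(2M+3)\ln(n+1)/n\le C(\ln n)^2/\sqrt n$. ∎

## B Proof of Lemma 5

Let $\mathbb E^\circ$ denote expectation given the table, that is, over the algorithm's coins only.

### B.1 Charging rounds to an optimal arm

Fix an optimal arm $i$ and $\varepsilon>0$. Define
$$Z_{i,n}=\sqrt n(\mu_1-\hat\mu_{i,(n)}),\qquad\Gamma(y)=\int_0^{y_+}\frac{dz}{g(z)},\qquad Y_{i,n}=\frac2{\sqrt n}\,\Gamma\Big(Z_{i,n}-\frac{\sqrt n\varepsilon}2\Big).$$
We have $\mathbb P(Z_{i,n}\ge z)\le e^{-z^2/2}$ for $z\ge0$, and $\int_0^\infty(1+z^2/4)^{-2}dz=\pi/2$. Hence
$$\mathbb EY_{i,n}\le\frac\pi{\sqrt n}e^{-n\varepsilon^2/8},\qquad\sum_n\mathbb EY_{i,n}\le\frac C\varepsilon.\tag{11}$$

Consider a round with $N_i=n$ and $x_t>\varepsilon$. Then $z_i=Z_{i,n}-\sqrt n\,x_t\ge0$. Integrating the increasing function $1/g$ over $[z_i,z_i+\sqrt n\,x_t/2]$ shows that $x_t/g(z_i)\le Y_{i,n}$. With the monotonicity in Lemma 3, this gives
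$$\frac1{w_i}\le\frac{2r_iY_{i,n}}{x_t}+\frac{2W_{i,n}(\mu_1)}K.\tag{12}$$

For any $f_t\ge0$ determined by the table and the earlier rounds,
$$\mathbb E^\circ\sum_tf_t\mathbf 1\{\text{the scan reaches }i\}=\mathbb E^\circ\sum_t\frac{f_t}{w_i}\mathbf 1\{\text{the scan stops at }i\}.$$
The scan stops at $i$ at most once for each value of $N_i$. Taking $f_t=\mathbf 1\{x_t>\varepsilon\}$ and using $r_i\le K$, (11), (12) and Lemma 3, we get
$$\mathbb E\,\#\{t:x_t>\varepsilon\text{ and the scan reaches }i\}\le CK/\varepsilon^2+4.\tag{13}$$

Now set $\varepsilon=\gamma\delta$ and consider the (F3) pulls of arms $a$ with $\Delta_a\ge\delta$. A pull with $N_a\le N_i$ has $N_a\le\tau_i^-(\gamma\Delta_a)$, so arm $a$ has at most $\tau_i^-(\gamma\Delta_a)$ such pulls. A pull with $N_a>N_i$ requires the scan to reach $i$, even if $a$ is the leader. It costs at most
$$f_t=\min\{x_t/\gamma,\ \Delta_K\}\,\mathbf 1\{x_t>\varepsilon\}.$$

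Next we bound $r_i$ in a round with $N_i=n$ and $x_t>\varepsilon$. If $r_i>1$, then $Z_{i,n}>3+\sqrt n\varepsilon$. An arm $j$ counted in $r_i$ has $N_j\ge n$ and
$$\mu_1-\hat\mu_j=x_t+\hat\Delta_j\le4(x_t+\hat\Delta_i)=4Z_{i,n}/\sqrt n.$$
So either $Z_{i,n}\ge\sqrt n\Delta_j/8$ or $\hat\mu_j>\mu_j+\Delta_j/2$. It follows that
$$r_i\le K_\delta\mathbf 1\{Z_{i,n}>3+\sqrt n\varepsilon\}+\bar r_{i,n},$$
where
$$\bar r_{i,n}=1+\sum_{j:\Delta_j\ge\delta}\Big(\mathbf 1\{n\le\tau_j^+(\Delta_j/2)\}+\mathbf 1\{Z_{i,n}\ge\sqrt n\Delta_j/8\}\Big).$$

Let $\mathcal R$ be the regret considered in the lemma. Combining these bounds with (12), we find that for *every* optimal arm $i$,
$$\mathbb E^\circ\mathcal R\le\Psi_i+\frac{2K_\delta}\gamma U_i+\frac{2\Delta_K}K\sum_nW_{i,n}(\mu_1),\tag{14}$$
where
$$\Psi_i=\sum_{a:\Delta_a\ge\delta}\Delta_a\tau_i^-(\gamma\Delta_a)+\frac2\gamma\sum_n\bar r_{i,n}Y_{i,n},\qquad U_i=\sum_nY_{i,n}\mathbf 1\{Z_{i,n}>3+\sqrt n\varepsilon\}.$$

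### B.2 The mean of $\Psi_i$

Fix $j$ with $\Delta_j\ge\delta$. Arms $i$ and $j$ have independent rewards, so (11) and (3) give
$$\mathbb E\sum_{n\le\tau_j^+(\Delta_j/2)}Y_{i,n}\le2\pi\,\mathbb E\sqrt{\tau_j^+(\Delta_j/2)}\le C/\Delta_j.$$
For $y\ge0$,
$$\mathbb E\big[\Gamma(Z_{i,n})\mathbf 1\{Z_{i,n}\ge y\}\big]\le\frac{y\,e^{-y^2/2}}{g(y)}+\int_y^\infty\frac{dz}{(1+z^2/4)^2}\le\frac C{(1+y)^3}.$$
Therefore
$$\sum_n\mathbb E\big[Y_{i,n}\mathbf 1\{Z_{i,n}\ge\sqrt n\Delta_j/8\}\big]\le C\sum_nn^{-1/2}(1+\sqrt n\Delta_j/8)^{-3}\le C/\Delta_j.$$
Using (3) and (11) once more,
$$\mathbb E\Psi_i\le\frac C{\gamma^2}\Big(\frac1\delta+\sum_{a:\Delta_a\ge\delta}\frac1{\Delta_a}\Big).\tag{15}$$

### B.3 Choosing the optimal arm in hindsight

We first show that for all $y>0$,
$$\mathbb P(U_i\le y)\ge\tfrac14\min\{1,\ \varepsilon y/36\}.\tag{16}$$
Let $n_1=\lceil(y/(4\pi))^2\rceil$, and let $J\ge0$ be the least integer with $4^Jn_1\ge2/\varepsilon^2$. Consider the following $J+2$ events:

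- $\sum_{n<n_1}Y_{i,n}\le y$;
- for each $0\le k<J$, the event that $Z_{i,n}\le3$ for all $n\in[4^kn_1,4^{k+1}n_1)$;
- $Z_{i,n}\le\sqrt n\varepsilon$ for all $n\ge4^Jn_1$.

The first fails with probability at most $1/2$, by (11) and Markov's inequality. By (2), each event of the second kind fails with probability at most $e^{-9/8}$, and the last fails with probability at most $e^{-1}$.

All these events are increasing in the rewards of arm $i$, and together they imply $U_i\le y$. Harris's inequality gives $\mathbb P(U_i\le y)\ge2^{-J-2}$. If $J\ge1$, minimality gives $2^{-J}\ge\varepsilon\sqrt{n_1/8}\ge\varepsilon y/36$. This proves (16).

Let $i^*$ be the first optimal arm that minimizes $U_i$. The variables $U_i$ are independent, so (16) and (11) yield
$$\mathbb EU_{i^*}\le\int_0^{36/\varepsilon}e^{-K_0\varepsilon y/144}\,dy+(3/4)^{K_0-1}\mathbb EU_1\le\frac C{K_0\varepsilon}.$$

Given the rewards of the other arms, $\mathbf 1\{i^*=i\}$ is nondecreasing and $\Psi_i$ is nonincreasing in the rewards of arm $i$. Apart from arm $i$, the former involves only optimal arms and the latter only suboptimal arms. Harris's inequality and independence therefore give
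$$\mathbb E[\Psi_i\mathbf 1\{i^*=i\}]\le\mathbb E\Psi_i\cdot\mathbb P(i^*=i).$$
Summing over $i$ shows that $\mathbb E\Psi_{i^*}$ also obeys (15).

Since $i^*$ is a function of the table, we may use (14) with $i=i^*$. Bound its last term by the sum over all optimal arms, which has expectation at most $4\Delta_K$ by Lemma 3. As $\varepsilon=\gamma\delta$ and $K_\delta\ge K_0$, the lemma follows. ∎

## C Proof of Proposition 6

In (i) and (ii) we drop the subscript $a$ and translate so that $\nu$ has mean $0$.

**Part (i).** Let $Q\in\mathcal G$ have mean $m>\Delta$. Put $\zeta=\int e^{-\Delta x}dQ\le e^{-\Delta m+\Delta^2/2}$ and $\tilde Q=e^{-\Delta x}Q/\zeta$. Then
$$\mathrm{KL}(\nu,Q)=\mathrm{KL}(\nu,\tilde Q)-\ln\zeta\ge\mathrm{KL}(\nu,\tilde Q)+\Delta(m-\Delta)+\Delta^2/2.$$
So $\kappa\ge\Delta^2/2$.

Suppose equality holds. Along a minimizing sequence, $m\to\Delta$ and $\zeta\to e^{-\Delta^2/2}$, and $\tilde Q\to\nu$ in total variation by Pinsker's inequality. The integrals $\int e^{2\Delta x}d\tilde Q=\zeta^{-1}\int e^{\Delta x}dQ$ stay bounded. Uniform integrability then gives $\int e^{\Delta x}d\nu=\lim1/\zeta=e^{\Delta^2/2}$.

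Conversely, suppose $\int e^{\Delta x}d\nu=e^{\Delta^2/2}$. The law $Q=e^{\Delta x-\Delta^2/2}\nu$ satisfies $\int e^{\lambda x}dQ\le e^{\lambda\Delta+\lambda^2/2}$ for all $\lambda$. So it lies in $\mathcal G$ and has mean $\Delta$, and $\mathrm{KL}(\nu,Q)=\Delta^2/2$. By Lemma 7(iv), applied after centering, and by (8), its mean can be raised above $\Delta$ at arbitrarily small extra cost. Hence $\kappa=\Delta^2/2$.

**Part (ii).** For the upper bound, apply (1) and Theorem 2(b) to a two-armed instance.

For the lower bound, let $b=\sqrt{\ln(1/\Delta)}$ and note that $\nu\in\mathcal A(1/2)$. The proof of Lemma 7(i) is valid for every $s>0$. Since $2^{-1/2}+4\Delta\le1$, it shows that every $Q\in\mathcal A(2^{-1/2})$ with mean $2\Delta$ lies in $\mathcal G$. We construct two such laws.

First take $Q=(1-p)\nu+p\delta_{b/2}$ with $p=4\Delta/b\le1/2$. We have $\varphi(y)\le y^2e^{|y|}/2$, $|\lambda|b/2\le\lambda^2/8+b^2/2$ and $4b\sqrt\Delta\le1$. Hence $p\varphi(\lambda b/2)\le(\lambda^2/8)e^{\lambda^2/8}$, and
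$$\int\varphi(\lambda x)\,dQ\le(1+\lambda^2/8)e^{\lambda^2/8}-1\le e^{\lambda^2/4}-1.$$
By (8), $\kappa\le-\ln(1-p)\le8\Delta/b$. This proves the lower bound when $V<16b\Delta$.

Now suppose $V\ge16b\Delta$, and let $\bar X$ be $X$ clipped to $[-b,b]$. Since $\mathbb P(|X|>x)\le2e^{-2x^2}$,
$$\mathbb E[X\bar X]\ge\mathbb E\bar X^2\ge V-e^{-2b^2}\ge V/2.$$
Let $\beta=2\Delta/\mathbb E[X\bar X]\le4\Delta/V$, and let $Q$ have density $1+\beta(\bar X-\mathbb E\bar X)$ with respect to $\nu$. This density lies in $[1/2,3/2]$, and $Q$ has mean $2\Delta$. Moreover,
$$\int\varphi(\lambda x)\,dQ\le2(e^{\lambda^2/8}-1)\le e^{\lambda^2/4}-1.$$
Since $-\ln(1+y)\le-y+y^2$ for $|y|\le1/2$, we get $\kappa\le\beta^2V\le16\Delta^2/V$. The two constructions together give $\Delta/\kappa\ge H/C$.

**Part (iii).** In both algorithms the unnormalized weight of arm $a$ is at least $e^{-N_a\hat\Delta_a^2/2}$. All weights are at most $1$ in MS and $O(\ln\ln t)$ in MS$^+$. Hence
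$$p_{t,a}\ge t^{-o(1)}e^{-N_a\hat\Delta_a^2/2}.$$

Let $N_{T,a}$ be the number of pulls of $a$ in $T$ rounds. Lévy's extension of the Borel–Cantelli lemma states that $N_{T,a}/\sum_{t\le T}p_{t,a}\to1$ almost surely on the event $\sum_tp_{t,a}=\infty$. The empirical gaps are almost surely bounded, so a bounded $N_{T,a}$ would make this sum diverge, a contradiction. Thus every arm is pulled infinitely often, and $\hat\Delta_a\to\Delta_a$.

The same lemma states that $N_{T,a}$ stays bounded when the sum converges, so the sum diverges almost surely. Keeping only the rounds $t\in[T/2,T]$ gives, almost surely,
$$N_{T,a}\ge T^{1-o(1)}\exp\big(-(1+o(1))N_{T,a}\Delta_a^2/2\big).$$
Taking logarithms yields $\liminf_TN_{T,a}/\ln T\ge2/\Delta_a^2$. Fatou's lemma completes the proof. ∎
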